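# A Short Proof of Mesh Independence for the Norm Constrained Gauss–Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gauss–Newton method often behaves almost identically on all fine discretizations of an infinite dimensional least squares problem. Heinkenschloss explained this for problems posed on a ball in a Hilbert space. Suppose that the residual function has a Lipschitz derivative and that the solution satisfies his small residual condition. For suitably close starting points near that solution, the discrete and exact iterates and multipliers then differ by at most a constant times the discretization error, uniformly in the iteration index. We give a short, self-contained proof of this theorem with no additional hypotheses. An elementary identity for the ball shows that the Gauss–Newton step is a local contraction. A discrete step is an inexact step of this contraction, and the theorem follows by summing a geometric series.

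## 1 Introduction

Let $X,Y$ be real Hilbert spaces, let $B_r(x)$ denote the closed ball of radius $r$ about $x$, and put $B=B_R(0)\subset X$ with $R>0$. For $F:X\to Y$ we consider the problem

$$\min_{x\in B}\ \|F(x)\|^2 \tag{1.1}$$

and the following Gauss–Newton method.

**Algorithm**

(0) Choose $x_0\in B$.

(1) For $\ell=0,1,\dots$ let $x_{\ell+1}$ be a solution, with Lagrange multiplier $\mu_{\ell+1}$, of

$$\min_{x\in B}\ \|F(x_\ell)+F'(x_\ell)(x-x_\ell)\|^2. \tag{1.2}$$

A mesh independence principle for Newton's method was established by Allgower, Böhmer, Potra and Rheinboldt [1], and a simpler theory was later given in [9]. The principle for the algorithm above is the main result of Heinkenschloss [4, Theorem 3.4]. His proof represents the iterates by resolvents and the positive multipliers as roots of convex scalar functions. It combines a separate convergence theorem, three perturbation lemmas and a coupled induction for iterates and multipliers. We know of no other proof of that theorem.

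The argument below replaces all of this by one comparison lemma, which is applied twice, and a consistency estimate. It inverts no operator, and it treats active and inactive constraints together.

The underlying ideas have precedents. Comparing exact and perturbed iterates of a contraction goes back at least to Ostrowski [5]. The closest work in spirit is that of Dontchev, Hager and Veliov [2], who bound the distance between continuous and discrete Newton sequences for generalized equations by a residual; see also [3]. Those results concern Newton's method, whereas (1.2) omits a second order term which need not vanish at the solution. Salzo and Villa [6] use monotonicity to prove convergence of constrained Gauss–Newton methods, but they require the derivative at the solution to be injective with closed range. This is unavailable here if $\dim X=\infty$ (see the remarks in Section 3). We use instead the curvature of the ball, through inequality (2.5). That inequality is a known property of strongly convex sets, cf. Vial [8], and such curvature has been exploited for gradient methods, for example in [7]. Our contribution is the way these tools are combined.

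The discretization is that of [4]. Let $X_M\subset X$ and $Y_N\subset Y$ be finite dimensional subspaces and let $F_N:X\to Y_N$. Starting from $x_0^{MN}\in B\cap X_M$, the discrete method takes for $x_{\ell+1}^{MN}$ and $\mu_{\ell+1}^{MN}$ a solution and multiplier of

$$\min_{x\in B\cap X_M}\ \|F_N(x_\ell^{MN})+F_N'(x_\ell^{MN})(x-x_\ell^{MN})\|^2. \tag{1.3}$$

The symbol $F_N'(x)^*$ stands for a discrete adjoint, that is, an operator in $L(Y,X_M)$ with

$$\langle F_N'(x)^*z,h\rangle=\langle z,F_N'(x)h\rangle\qquad\forall z\in Y_N,\ h\in X_M. \tag{1.4}$$

It need not be the Hilbert space adjoint of $F_N'(x):X\to Y$.

**Assumptions**

(H1) $F$ is Fréchet differentiable on $B$, and $F'$ is Lipschitz on $B$ with constant $L$.

(H2) The point $x_*$ solves (1.1) with multiplier $\mu_*\ge0$. Write $U_r=B\cap B_r(x_*)$. There are $\epsilon>0$ and $\gamma_*,\sigma\ge0$ with $\sigma<\gamma_*+\mu_*$ such that

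$$\|F'(x_*)h\|^2\ge\gamma_*\|h\|^2\qquad\text{whenever }x_*+h\in B, \tag{1.5}$$

$$\|(F'(y)^*-F'(x)^*)F(x)\|\le\sigma\|x-y\|\qquad\forall x,y\in U_\epsilon. \tag{1.6}$$

(H3) $F_N$ is Fréchet differentiable on $B$. There are numbers $\rho=\rho(M,N)$, tending to $0$ as $M,N\to\infty$, such that for all $x\in B$

$$\max\big\{\|F(x)-F_N(x)\|,\ \|F'(x)-F_N'(x)\|,\ \|F'(x)^*-F_N'(x)^*\|\big\}\le\rho .$$

All three follow from the hypotheses of [4, Theorem 3.4]. In the numbering used there, (H1) follows from (A1) and (A2), and (H2) is the hypothesis of Theorem 2.1. Condition (H3) follows from (A3), (A5) and (A7) with $\rho=\rho_X(1/M)+\rho_Y(1/N)$. The uniform Lipschitz condition (A4) on $F_N$ and $F_N'$ will not be needed.

Section 2 proves the contraction property. Section 3 deduces the main result, Theorem 3.2, and its consequence for iteration counts. Section 4 contains two examples, on which the proof does not depend.

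## 2 Local Convergence

Throughout this section we assume (H1) and (H2). The numbers $\kappa=\sup_B\|F'\|$ and $m=\sup_B\|F\|$ are finite, and $H(x):=F'(x)^*F'(x)$ is Lipschitz on $B$ with constant $K=2\kappa L$.

Inequality (1.5) holds for all $h\in X$, by homogeneity and continuity. Indeed, $h$ has a nonzero multiple in $B-x_*$ whenever $\|x_*\|<R$ or $\langle x_*,h\rangle\ne0$, and such $h$ are dense. Hence

$$\langle H(y)h,h\rangle\ge(\gamma_*-Kr)\|h\|^2\qquad\forall y\in U_r,\ h\in X. \tag{2.1}$$

Put $G(x,u)=F'(x)^*\big(F(x)+F'(x)(u-x)\big)$. For $\delta\ge0$ we call $(x,u,\mu)\in B\times B\times[0,\infty)$ a *$\delta$-step* if

$$\|G(x,u)+\mu u\|\le\delta,\qquad \mu(\|u\|^2-R^2)=0. \tag{2.2}$$

A $0$-step is called *exact*.

Problems (1.2) and (1.3) have solutions, since they minimize continuous convex functions over closed balls in Hilbert spaces. They have multipliers, since $0$ is strictly feasible. The Kuhn–Tucker conditions for (1.2) and (1.1) say precisely that $(x_\ell,x_{\ell+1},\mu_{\ell+1})$ and $(x_*,x_*,\mu_*)$ are exact steps.

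**Lemma 2.1** *Let $0<r\le\epsilon$. Let $(x,u,\mu)$ be an exact step and $(y,v,\nu)$ a $\delta$-step with $x,y\in U_r$, and put*

$$E=\big(\sigma+K\|u-x\|+K\|x-y\|\big)\|x-y\|+\delta .$$

*Then*

$$\Big(\gamma_*-Kr+\frac{\mu+\nu}{2}\Big)\|u-v\|\le E, \tag{2.3}$$

$$R\,|\mu-\nu|\le E+\kappa^2\|u-v\|. \tag{2.4}$$

**Proof:** Expanding both sides shows that

$$\begin{aligned}
G(y,v)-G(x,u)-H(y)(v-u)={}&(F'(y)^*-F'(x)^*)F(x)\\
&+(H(y)-H(x))(u-x)\\
&+F'(y)^*\big(F(y)+F'(y)(x-y)-F(x)\big).
\end{aligned}$$

(Counterparts of these three terms occur in [4, Lemma 3.2].) By (1.6) and (H1), their norms are at most $\sigma\|x-y\|$, $K\|x-y\|\,\|u-x\|$ and $\frac12\kappa L\|x-y\|^2$. Together with (2.2), this shows that

$$w:=H(y)(v-u)+\nu v-\mu u\qquad\text{satisfies}\qquad\|w\|\le E.$$

Next,

$$2\langle\nu v-\mu u,v-u\rangle=(\mu+\nu)\|v-u\|^2+(\nu-\mu)(\|v\|^2-\|u\|^2)\ge(\mu+\nu)\|v-u\|^2. \tag{2.5}$$

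The inequality holds because, if $\mu\neq\nu$, the point with the larger multiplier has norm $R$. Now (2.3) follows by taking the inner product of $w$ with $v-u$ and using (2.1) and (2.5).

Finally, $\|\mu u\|=\mu R$ and $\|\nu v\|=\nu R$ by (2.2). Therefore

$$R|\mu-\nu|\le\|\nu v-\mu u\|\le\|w\|+\kappa^2\|u-v\|,$$

which gives (2.4). □

We now apply the lemma twice. The first application shows that both multipliers are close to $\mu_*$. In the second, the factor on the left of (2.3) is therefore close to $\gamma_*+\mu_*$, which exceeds $\sigma$.

**Theorem 2.2** *Let (H1), (H2) hold and let $\sigma/(\gamma_*+\mu_*)<q<1$. There are $r,\delta_0,\beta,C>0$ with the following property. If $(x,u,\mu)$ is an exact step and $(y,v,\nu)$ is a $\delta$-step with $x,y\in U_r$ and $\delta\le\delta_0$, then $u,v\in U_r$ and*

$$\|u-v\|\le q\|x-y\|+\delta/\beta, \tag{2.6}$$

$$|\mu-\nu|\le C\big(q\|x-y\|+\delta/\beta\big). \tag{2.7}$$

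**Proof:** Put $\lambda=\gamma_*+\mu_*$. Consider any $r\in(0,\epsilon]$ with $Kr\le\lambda/4$, and let $x,y\in U_r$ and $\delta\le r$.

First compare $(y,v,\nu)$ with the exact step $(x_*,x_*,\mu_*)$. Here $E\le(2\lambda+1)r$, and the factor in (2.3) is at least $\lambda/4$ because $\nu\ge0$. So (2.3) and (2.4) give

$$\|v-x_*\|\le ar,\qquad|\nu-\mu_*|\le ar,$$

where $a$ depends only on $\lambda,\kappa,R$. The same bounds hold for $u$ and $\mu$, since an exact step is also a $\delta$-step.

Now compare $(y,v,\nu)$ with $(x,u,\mu)$. We have $\|u-x\|\le(a+1)r$, $\|x-y\|\le2r$ and $(\mu+\nu)/2\ge\mu_*-ar$. With $\beta:=\lambda-(K+a)r$, inequality (2.3) yields

$$\beta\|u-v\|\le E\le\big(\sigma+K(a+3)r\big)\|x-y\|+\delta .$$

Since $\sigma<q\lambda$, we can fix $r$ so small that $\sigma+K(a+3)r<q\beta$. Then $\beta>0$ and (2.6) holds, and (2.4) gives (2.7) with $C=(\beta+\kappa^2)/R$.

Let $\delta_0=\min\{r,(1-q)\beta r\}$. For $\delta\le\delta_0$, inequality (2.6) with the exact step $(x_*,x_*,\mu_*)$ gives $\|v-x_*\|\le qr+\delta/\beta\le r$. The same applies to $u$. □

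**Remark**

Take $\delta=0$. The choice $x=y$ shows that the exact step from a point of $U_r$ is unique. Comparison with $(x_*,x_*,\mu_*)$ gives local convergence: for $x_0\in U_r$,

$$\|x_{\ell+1}-x_*\|\le q\|x_\ell-x_*\|,\qquad|\mu_{\ell+1}-\mu_*|\le Cq\|x_\ell-x_*\|. \tag{2.8}$$

## 3 Mesh Independence

It remains to check that the discrete method performs inexact steps for the original problem.

**Lemma 3.1** *Let (H1), (H3) hold and let $\rho\le1$. Then every triple $(x_\ell^{MN},x_{\ell+1}^{MN},\mu_{\ell+1}^{MN})$ is a $b\rho$-step, where $b=m+2R\kappa+(\kappa+1)(1+2R)$.*

**Proof:** Denote the triple by $(y,v,\nu)$, and put

$$z=F(y)+F'(y)(v-y),\qquad z_N=F_N(y)+F_N'(y)(v-y)\in Y_N .$$

By (1.4), the Kuhn–Tucker conditions for (1.3) say that $\nu\ge0$, that $\nu(\|v\|^2-R^2)=0$, and that $F_N'(y)^*z_N+\nu v$ is orthogonal to $X_M$. This vector lies in $X_M$, so it is zero. Hence

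$$G(y,v)+\nu v=\big(F'(y)^*-F_N'(y)^*\big)z+F_N'(y)^*(z-z_N).$$

The claim follows from (H3) and the bounds $\|z\|\le m+2R\kappa$, $\|F_N'(y)^*\|\le\kappa+1$ and $\|z-z_N\|\le(1+2R)\rho$. □

**Theorem 3.2** *Let (H1)–(H3) hold, and fix $q\in(\sigma/(\gamma_*+\mu_*),1)$ and $\theta>0$. There are $r>0$, $c\ge1$ and $M_1,N_1$ such that, for all $M\ge M_1$, $N\ge N_1$, $x_0\in U_r$ and $x_0^{MN}\in U_r\cap X_M$,*

$$\|x_\ell-x_\ell^{MN}\|\le q^\ell\|x_0-x_0^{MN}\|+c\rho\qquad\forall\ell\ge0, \tag{3.1}$$

$$|\mu_\ell-\mu_\ell^{MN}|\le c\big(q^\ell\|x_0-x_0^{MN}\|+\rho\big)\qquad\forall\ell\ge1. \tag{3.2}$$

*Moreover, for these $M,N$, if $x_0\in U_{r/2}$ and $x_0^{MN}\in B\cap X_M$ satisfy $\|x_0-x_0^{MN}\|\le\theta\rho$, then*

$$\sup_{\ell\ge0}\|x_\ell-x_\ell^{MN}\|\le c(1+\theta)\rho,\qquad\sup_{\ell\ge1}|\mu_\ell-\mu_\ell^{MN}|\le c(1+\theta)\rho. \tag{3.3}$$

**Proof:** Take $r,\delta_0,\beta,C$ from Theorem 2.2. Choose $M_1,N_1$ so that $\rho\le\min\{1,\ \delta_0/b,\ r/(2\theta)\}$ for $M\ge M_1$, $N\ge N_1$.

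By Lemma 3.1 and Theorem 2.2, both sequences stay in $U_r$, and $e_\ell=\|x_\ell-x_\ell^{MN}\|$ satisfies

$$e_{\ell+1}\le qe_\ell+b\rho/\beta,\qquad|\mu_{\ell+1}-\mu_{\ell+1}^{MN}|\le C(qe_\ell+b\rho/\beta).$$

Iterating the first inequality gives

$$qe_\ell+\frac{b\rho}{\beta}\le q^{\ell+1}e_0+\frac{b\rho}{\beta(1-q)} .$$

This proves (3.1) and (3.2). Under the conditions for (3.3) we have $x_0^{MN}\in U_r$, because $\theta\rho\le r/2$, so (3.1) and (3.2) apply. □

Statement (3.3) is [4, Theorem 3.4], with $\epsilon_1=r/2$ and $\tau(M,N)=\theta\rho(M,N)$ in the notation used there.

**Remarks**

(1) The tolerance $\tau$ constructed in [4] is at most a fixed multiple of $\rho$, and here any multiple is allowed. For (3.1) and (3.2) the starting points need not be $O(\rho)$ apart at all. The estimates hold for every choice of solutions of (1.3), and strict complementarity is not required.

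(2) Under (H3), $F'(x_*)$ is a norm limit of finite rank operators and hence compact. If $\dim X=\infty$, this forces $\gamma_*=0$. The contraction then comes entirely from the term $(\mu+\nu)/2$ in (2.3), which ordinary monotonicity of the normal cone would discard.

As in [4, Corollary 3.5], uniform bounds control the number of iterations. Let $g(x)=F'(x)^*F(x)$ and let $P$ be the projection onto $B$. As stopping quantity take either

$$t_\ell=\|x_\ell-P(x_\ell-g(x_\ell))\|\quad(\ell\ge0)\qquad\text{or}\qquad t_\ell=\|g(x_\ell)+\mu_\ell x_\ell\|\quad(\ell\ge1).$$

Let $\ell(\mathrm{TOL})$ be the first index with $t_\ell<\mathrm{TOL}$. Define $t_\ell^{MN}$ and $\ell^{MN}(\mathrm{TOL})$ in the same way from the discrete sequences and $g_N(x)=F_N'(x)^*F_N(x)$.

**Corollary 3.3** *In the setting of Theorem 3.2, fix $x_0\in U_{r/2}$ and $\mathrm{TOL},\eta>0$. For all sufficiently large $M,N$ and all $x_0^{MN}\in B\cap X_M$ with $\|x_0-x_0^{MN}\|\le\theta\rho$,*

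$$\ell(\mathrm{TOL}+\eta)\le\ell^{MN}(\mathrm{TOL})\le\ell(\mathrm{TOL}).$$

*If in addition $t_\ell>\mathrm{TOL}$ for all $\ell<\ell(\mathrm{TOL})$, then $\ell^{MN}(\mathrm{TOL})=\ell(\mathrm{TOL})$ for all sufficiently large $M,N$.*

**Proof:** By (2.8), $(x_\ell,\mu_\ell)\to(x_*,\mu_*)$. Hence $t_\ell\to0$, and $k=\ell(\mathrm{TOL})$ is finite.

On $B$ the map $g$ is Lipschitz and $\|g-g_N\|\le b\rho$. Since $P$ is nonexpansive and $(\mu_\ell)$ is bounded, (3.3) gives $\sup_\ell|t_\ell-t_\ell^{MN}|=O(\rho)$. Both inequalities follow once this supremum is below $\min\{\eta,\mathrm{TOL}-t_k\}$. Under the additional condition, $\ell(\mathrm{TOL}+\eta)=k$ for small $\eta$. □

## 4 Examples

**Example 1** The order $\rho$ in (3.3) cannot be improved, and the bound can fail at the threshold in (H2).

Take $X=X_M=\mathbb R^2$, $Y=Y_N=\mathbb R$, $R=1$ and $0<p\le1$. With $\rho=1/N\le1/2$, let

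$$F(\xi,\zeta)=2-\xi-\tfrac12p\zeta^2,\qquad F_N(\xi,\zeta)=F(\xi,\zeta)-\rho\zeta .$$

On $B$ we have $\xi\le1-\zeta^2/2$, so $F\ge1$ there. Thus $x_*=(1,0)$ solves (1.1), with $\mu_*=1$ and $\gamma_*=0$. Every $\sigma>p$ satisfies (1.6) for small $\epsilon$.

The linearization of $F_N$ at $(\xi,\zeta)\in B$ is positive on $B$, so the next discrete iterate is the unit vector in the direction $(1,p\zeta+\rho)$. Start both methods at $x_*$. The exact iterates stay there. The second coordinates of the discrete iterates increase to the root $\bar\zeta\in(0,1)$ of

$$\frac{\bar\zeta}{\sqrt{1-\bar\zeta^2}}-p\bar\zeta=\rho .$$

For $p<1$, (H1)–(H3) hold and $\bar\zeta\sim\rho/(1-p)$ as $\rho\to0$. For $p=1$ we get $\bar\zeta\sim(2\rho)^{1/3}$. So (3.3) then fails, although $\sigma$ can be taken arbitrarily close to $\gamma_*+\mu_*$.

**Example 2** Tikhonov regularization, as in [4, Section 4], leads to

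$$F(x)=(S(x),\alpha x),\qquad F_N(x)=(S_N(x),\alpha x),\qquad\alpha>0.$$

If $\dim X=\infty$, then $F'(x)$ is not compact, so (H3) cannot hold for $F$. The proof nevertheless applies if $F$ satisfies (H1), (H2) and the pair $S,S_N$ satisfies (H3).

Indeed, the second component contributes the same term $\alpha^2v\in X_M$ to $G(y,v)$ and to the discrete Kuhn–Tucker equation. This term cancels in the proof of Lemma 3.1, leaving the same estimate for $S$ and $S_N$. The proof of Theorem 3.2 uses (H3) only through that lemma and through $\rho\to0$. Hence (3.1)–(3.3) hold for the regularized problem.
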